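\documentclass{article}
\usepackage[margin=21mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\db}{\bar\partial}

\title{\Large Imaginary-Noise Guide Schedules:\\ Polynomial-Time Training-Free Guided Generation with Analytic Guides}
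\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from $\pd e^{-f}$ given the scores of a pretrained diffusion model and the gradient of a guide $f$. For analytic guides we construct a guide schedule, independent of the data, that makes the residual of Velocity-Aware Slowly Annealed Langevin Dynamics uniformly negligible. The construction is a Gaussian deconvolution of $e^{-f}$ under a dimension-free bound on the complex Hessian, and a Langevin particle driven by imaginary noise computes its gradient. Suppose that the denoiser is $\frac12$-Lipschitz at one noise variance $T$. We obtain a polynomial-time sampler for every guide whose Hessian has norm at most $(1-\theta)/T$ on a complex strip of width $C_\theta\sqrt{T\log(d/\eps)}$, where $\theta>0$ is fixed and $\eps$ is the accuracy. The guide may be non-quadratic and of full rank, and the data may have exponentially many separated modes. Both conditions on the guide are sharp. Sampling is known to be NP-hard beyond curvature $1/T$, and we prove that it is NP-hard at width $c\sqrt{T\log d}$, even when the curvature tends to zero.
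\end{abstract}

\section{Introduction}
Guided generation asks for samples from the tilted distribution proportional to $\pd e^{-f}$, where $\pd$ is known through the scores of a diffusion model and $f$ is a negative reward or log-likelihood. Training-free methods use only these scores and $\nabla f$. The task is intractable in general \cite{gupta,bruna}. Polynomial-time guarantees for general multimodal data cover linear guides \cite{mrr1}, quadratic guides under a spectral condition \cite{bruna}, and convex rewards that depend on a few directions \cite{mrr1,mrr2}. They do not cover a non-quadratic guide that depends on all coordinates, such as a logistic likelihood or a wide neural network.

Nitanda, Bu, Lyu and Veeravalli \cite{sald} proposed a method for general guides, Velocity-Aware Slowly Annealed Langevin Dynamics (VA-SALD). It follows the guided path $\pi_t\propto p_te^{-f_t}$, where $p_t$ is the pretrained marginal and $(f_t)$ is a \emph{guide schedule} ending at $f$. Its error is bounded by the action of a residual transport divided by the slowdown factor. On multimodal data this action can be infinite, because the residual moves mass between modes that have already separated (Example~\ref{ex:two}). Doob's $h$-transform has no residual, but it depends on the data, and computing it is the original problem. The choice of schedule is left open in \cite{sald}.

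In this work, we construct one schedule that works for all data distributions. The experiments in \cite{sald} smooth the guide with Gaussian noise. Our schedule smooths $e^{-f}$ with noise of \emph{negative} variance, that is, it solves the backward heat equation. For quadratic $f$ the solution is explicit and gives the tilted transport of Bruna and Han \cite{bruna}. For other guides the equation is ill-posed. It may have no solution, a solution need not be positive, and the formula $\E[e^{-f(y+\ii\sqrt\tau\xi)}]$ with Gaussian $\xi$ can involve cancellations that are exponential in the dimension. We show that analytic guides nevertheless have a positive approximate solution. Its logarithm obeys the same Hessian bounds as in the quadratic case, and its gradient is cheap to estimate.

We make the following contributions.
\begin{itemize}[itemsep=0mm,leftmargin=5mm,topsep=0mm]
\item We prove a deconvolution theorem: up to a factor $e^{\pm\eps}$ on all of $\R^d$, the function $e^{-f}$ is the Gaussian smoothing of a positive function of controlled curvature (Theorem~\ref{thm:schedule}). This extends the Hubbard--Stratonovich decomposition beyond quadratic $f$. With the resulting schedule the action term disappears from the VA-SALD bound, and the error decays exponentially in the slowdown down to $2\eps$ (Theorem~\ref{thm:vasald} and Corollary~\ref{cor:vasald}).

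\item We give a sampler that uses $\tilde O(d/\eps^2)$ score evaluations and $\tilde O(d^2/\eps^4)$ evaluations of $\nabla f$ at real points (Theorem~\ref{thm:alg}). The only assumption on the data is that the denoiser contracts at one noise level. To our knowledge, this is the first polynomial-time guarantee for such data with non-quadratic guides of unrestricted rank and oscillation.

\item We show that the class of guides cannot be enlarged in either of its two parameters, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). The curvature threshold is exact, and the width of analyticity is optimal up to a constant factor. No bound on the operator norms of finitely many real derivatives of order two or higher can replace analyticity.
\end{itemize}

\section{Problem Setup and Methods}
We write $\|\cdot\|$ for the Euclidean norm on $\bC^d$ and for the operator norm, $\gamma_\tau$ for the density of $\mathcal N(0,\tau I_d)$, and $\xi$ for a standard Gaussian vector in $\R^d$.

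\subsection{Velocity-Aware SALD \cite{sald} and the Guide Schedule}
We use the variance-exploding parametrization, which differs from the variance-preserving one by a rescaling of space and time. Fix a noise variance $T>0$ and set
\[
q_\tau=\pd*\gamma_\tau,\qquad p_t=q_{T-t},\qquad D_\tau(y)=y+\tau\nabla\log q_\tau(y).
\]
The \emph{denoiser} $D_\tau(y)$ is the mean of $X\sim\pd$ given $X+\sqrt\tau\xi=y$, and $\tau\nabla D_\tau(y)$ is the conditional covariance. As in \cite{sald,bruna,mrr1}, the scores are exact. The field $u_t=\frac12\nabla\log p_t$ transports the path $(p_t)$.

Given a schedule with $f_T=f$, let $\pi_t\propto p_te^{-f_t}$, so that $\pi_T$ is the target. For a reference field $c_t$ and the slowdown $t=s/r$ with $r\ge1$, VA-SALD is
\begin{equation}\label{eq:vasald}
\dd X_s=\Big(\tfrac1r c_t(X_s)+\tfrac12\nabla\log\pi_t(X_s)\Big)\dd s+\dd W_s,\qquad X_s\sim\rho_s .
\end{equation}
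Options I and II of \cite{sald} are $c_t=u_t$ and $c_t=u_t-\frac12\nabla f_t$. Their error bounds contain a term at least as large as $\mathcal A_0/r$, where $\mathcal A_0=\int_0^T\|m_t\|^2_{L^2(\pi_t)}\dd t$ and $c_t+m_t$ transports $(\pi_t)$.

\begin{example}[Infinite residual action]\label{ex:two}
Let $d=1$, $\pd=\frac12(\delta_{-1}+\delta_1)$ and $f_t(x)=\frac\beta2(x-1)^2$ with $\beta>0$. With $\tau=T-t$, the law $\pi_t$ is a mixture of two Gaussians of variance at most $\tau$, centered at $1$ and $-1+O(\tau)$. The ratio of their weights is $\exp(-2\beta/(1+\beta\tau))$, which has nonzero derivative at $\tau=0$. For small $\tau$ the flux $|\pi_t(c_t+m_t)|$ is therefore bounded below on $[-\frac12,\frac12]$, while $\pi_t(1+|c_t|)\le e^{-c/\tau}$ there. Hence $\mathcal A_0=\infty$ for both options. Smoothing this guide with Gaussian noise only adds a constant to it.
\end{example}

\paragraph{Option III.} We reverse the sign in Option II and take $c_t=u_t+\frac12\nabla f_t$. The drift of \eqref{eq:vasald} becomes $\frac{1+1/r}2\nabla\log p_t-\frac{1-1/r}2\nabla f_t$. In particular, $r=1$ gives the unguided reverse diffusion. We have $p_te^{-f_t}c_t=\frac12(e^{-f_t}\nabla p_t-p_t\nabla e^{-f_t})$ and $\partial_tp_t=-\frac12\Delta p_t$. Taking the divergence and normalizing gives
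\begin{equation}\label{eq:residual}
\partial_t\pi_t+\nabla\cdot(\pi_tc_t)=-\pi_t\big(\cR_t-\E_{\pi_t}[\cR_t]\big),\qquad
\cR_t:=\partial_tf_t-\tfrac12\Delta f_t+\tfrac12\|\nabla f_t\|^2 .
\end{equation}
The residual $\cR_t$ does not involve the data. Our aim is to make it small at every point.

\subsection{Analytic Guides and Imaginary-Noise Guidance}
Fix a seminorm $\|\cdot\|_*\le\|\cdot\|$ on $\R^d$ and let $w=\E\|\xi\|_*$. The basic case is the maximum norm, for which $w\le\sqrt{2\log(2d)}$.

\begin{definition}[Analytic guide]
A guide $f:\R^d\to\R$ is $(\beta,a)$-analytic if it extends holomorphically to the tube $\{z\in\bC^d:\|\im z\|_*<a\}$ and satisfies $\|\nabla^2f(z)\|\le\beta$ there.
\end{definition}

Neither $f$ nor $\nabla f$ has to be bounded. The divergence $\KL(\pi_T\|\pd)$ can be of order $d$, in which case rejection sampling from the pretrained model takes exponential time.

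\begin{example}\label{ex:guides}
Quadratic guides are analytic with $a=\infty$. The following classes are not quadratic.
\begin{itemize}[itemsep=0mm,leftmargin=5mm,topsep=0mm]
\item \textbf{\emph{Generalized linear models and two-layer networks.}} Let $f(x)=\sum_{j\le N}\alpha_j\phi(\langle v_j,x\rangle/a+b_j)$ with $\|v_j\|\le1$, where $\phi$ is holomorphic with $|\phi''|\le1$ on $\{|\im z|<1\}$. Softplus, the logistic loss, qualifies. For $\|v\|_*=\max_j|\langle v_j,v\rangle|$ we have $w\le\sqrt{2\log(2N)}$ and $\beta=a^{-2}\|\sum_j|\alpha_j|v_jv_j^\top\|$.
\item \textbf{\emph{Polynomials on the sphere.}} Let $\pd$ be supported on $\{\|x\|^2=d\}$, and let $M$ be a symmetric $k$-linear form of injective norm $\|M\|$. Put $\zeta=z/\sqrt d$. On the support, the guide $d\,M(\zeta,\dots,\zeta)$ agrees with
\[
f(z)=d\,M(\zeta,\dots,\zeta)\Big(\frac{1+\Lambda}{\zeta^\top\zeta+\Lambda}\Big)^k,\qquad \Lambda\ge1 .
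\]
If $\|\im\zeta\|^2<\Lambda/2$, then $|\zeta^\top\zeta+\Lambda|\ge(\|\zeta\|^2+\Lambda)/3$. So $f$ is $(C_{k,\Lambda}\|M\|,\sqrt{\Lambda d/2})$-analytic for the Euclidean norm, which has $w\le\sqrt d$. This includes $k$-spin Hamiltonians.
\end{itemize}
\end{example}

\paragraph{Discrete-time implementation.} Let $\Pi$ be the Euclidean projection of $\bC^d$ onto $\{\|\im z\|_*\le a/2\}$, and let $g=\nabla f\circ\Pi$. For the maximum norm, $\Pi$ clips the imaginary parts. Our sampler spends all of its slowdown at $t=0$ and then runs the unguided reverse diffusion. Start from $Y_0=0$ and fix a step size $\eta$. At step $k$, set $Z\leftarrow Y_k$, repeat the update \eqref{eq:inner} $N_k$ times, and then apply \eqref{eq:outer}, with a fresh $\xi$ in every update:
\begin{align}
Z&\leftarrow Z+\eta\big(Y_k-Z+Tg(Z)\big)+\ii\sqrt{2T\eta}\,\xi,\label{eq:inner}\\
Y_{k+1}&=Y_k+\eta\big(D_T(Y_k)-\re Z\big)+\sqrt{2T\eta}\,\xi .\label{eq:outer}
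\end{align}
After $N$ steps, pass $Y_N$ to the pretrained sampler at noise variance $T$. The inner loop never calls the pretrained model. Each value of $g$ can be recovered from logarithmically many values of $\nabla f$ at real points.

\section{Convergence Analysis of Velocity-Aware SALD}
Throughout, $\theta\in(0,\frac12]$ is a fixed margin and $\eps\in(0,\frac12]$ is the accuracy.

\begin{assumption}[Guide]\label{ass:guide}
The guide is $(\beta,a)$-analytic with
\[
\beta T\le1-\theta,\qquad a\ge C_\theta\sqrt T\Big(w+\sqrt{\log(d/\eps)}\Big),
\]
where $C_\theta$ is a sufficiently large constant that depends only on $\theta$.
\end{assumption}

\begin{theorem}[Deconvolution of the guide]\label{thm:schedule}
Under Assumption~\ref{ass:guide}, there is a smooth function $F:[0,T]\times\R^d\to\R$ with $F_0=f$ such that, with $\beta'=\beta+\theta\eps/T$, the following hold on $\R^d$ for every $\tau\in(0,T]$:
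\begin{gather}
\big|\partial_\tau F_\tau+\tfrac12\Delta F_\tau-\tfrac12\|\nabla F_\tau\|^2\big|\le\eps/T,\label{eq:F1}\\
-\frac{\beta'}{1+\beta'\tau}I\preceq\nabla^2F_\tau\preceq\frac{\beta'}{1-\beta'\tau}I,\label{eq:F2}\\
e^{-\eps}e^{-f}\le e^{-F_\tau}*\gamma_\tau\le e^{\eps}e^{-f}.\label{eq:F3}
\end{gather}
\end{theorem}

The exact deconvolutions for $f=\pm\frac\beta2\|x\|^2$ attain the two bounds in \eqref{eq:F2} with $\beta$ in place of $\beta'$. By \eqref{eq:F3}, the tilt of any data distribution is, up to a factor $e^{\pm2\eps}$, a mixture of denoising posteriors with mixing density proportional to $q_Te^{-F_T}$.

\paragraph{Idea of the proof.} Smoothing $e^{-f}$ with variance $\lambda^2>0$ is described by a Langevin particle with noise amplitude $\lambda$. We continue this particle to complex $\lambda$ while holding its \emph{mean} fixed at a real point. Its imaginary part is then a centered Lipschitz function of the Brownian path, so it stays in the tube with high probability. Consequently the averages of the particle are almost holomorphic in $\lambda$, and identities that hold for real $\lambda$ persist at $\lambda=\ii\sqrt\tau$. Fixing the mean also removes the term $\|\nabla F\|^2$ from the equation, so every estimate is uniform in space. The details are in Appendix~\ref{app:schedule}.

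\medskip
We take the schedule $f_t=F_{T-t}$, for which \eqref{eq:F1} reads $|\cR_t|\le\eps/T$. Let $C_t^{\rm LSI}\ge0$ be a constant with $2C^{\rm LSI}_t\KL(\rho\|\pi_t)\le\FI(\rho\|\pi_t)$ for all $\rho$, where $\FI$ is the relative Fisher information. The value zero is allowed.

\begin{theorem}\label{thm:vasald}
Suppose that Assumption~\ref{ass:guide} holds, $\pd$ has bounded support, and $\rho_0$ is a nondegenerate Gaussian. Then VA-SALD with Option III and $f_t=F_{T-t}$ satisfies, for every $t<T$,
\[
\KL(\rho_{rt}\|\pi_t)\le\exp\Big(-r\int_0^tC_{t'}^{\rm LSI}\,\dd t'\Big)\KL(\rho_0\|\pi_0)+2\eps .
\]
\end{theorem}

\begin{corollary}\label{cor:vasald}
If moreover $D_\tau$ is $L$-Lipschitz for $\tau\in[(1-\theta)T,T]$ and $L(1+\beta T)\le1-\theta$, then
\[
\KL(\rho_{rt}\|\pi_t)\le e^{-r\theta^2/4}\,\KL(\rho_0\|\pi_0)+2\eps\qquad\text{for all }t\in[\theta T,T).
\]
\end{corollary}

\paragraph{Comparison with the action bound.} Theorem~3 of \cite{sald} needs a slowdown of at least $\mathcal A_0/\eps$, and $\mathcal A_0$ is estimated there through the Poincar\'e constants of the whole path. In Corollary~\ref{cor:vasald} a logarithmic slowdown suffices, and the geometry of the data at low noise plays no role.

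\section{Complexity Analysis of Guided Generation}
\begin{assumption}[Data]\label{ass:data}
The denoiser $D_T$ is $L$-Lipschitz with $L(1+\beta T)\le1-\theta$.
\end{assumption}

This is a condition at one noise level. It holds if $L=\frac12$ and $\beta T\le1-2\theta$. For example, let $\pd$ be a product, in any orthonormal basis, of arbitrary distributions supported in balls of radius $R$. Then $\nabla D_T\preceq(R^2/T)I$, so $T=2R^2$ gives $L=\frac12$. Such data can have exponentially many modes and no Poincar\'e inequality.

Below, $\tilde O$ hides constants depending on $\theta$ and powers of $\log\big((d+\sqrt T\|\nabla f(0)\|+\|D_T(0)\|/\sqrt T)/\eps\big)$.

\begin{theorem}[Polynomial-time guided generation]\label{thm:alg}
Under Assumptions~\ref{ass:guide} and~\ref{ass:data}, the measure $\pd e^{-f}$ is finite. With suitable $\eta$, $N$ and $N_k$, the iteration \eqref{eq:inner}--\eqref{eq:outer} uses
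\[
\tilde O(d/\eps^2)\ \text{score evaluations}\quad\text{and}\quad\tilde O(d^2/\eps^4)\ \text{real evaluations of $\nabla f$ in expectation},
\]
and the unguided reverse diffusion started from $Y_N$ ends within total variation distance $\eps$ of $\pi_T$.

For any $\tau_{\min}>0$, a discretization of this last stage with $O(d\eps^{-2}\log^2(2+T/\tau_{\min}))$ score evaluations ends within total variation distance $\eps$ of $\pi_T*\gamma_{\tau_{\min}}$.
\end{theorem}

The remaining work consists of vector arithmetic and the projections $\Pi$. The smoothing by $\gamma_{\tau_{\min}}$ is the usual early stopping for data without a density. Call a sampler \emph{efficient} if it achieves the last guarantee in time polynomial in the input size, $1/\eps$ and $\log(1/\tau_{\min})$.

\begin{theorem}[Sharpness]\label{thm:hard}
Let $T=1$ and $\|\cdot\|_*=\|\cdot\|_\infty$. Consider explicit instances in which $D_1$ is $\frac12$-Lipschitz and the guide and all scores have closed forms. An efficient sampler for either of the following classes implies $\mathrm{NP}=\mathrm{RP}$.
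\begin{enumerate}[label=(\alph*),itemsep=0mm,topsep=0mm]
\item Guides that are $(\beta,\infty)$-analytic, for any fixed $\beta>1$.
\item Guides that are $(d^{-1/6},\frac1{50}\sqrt{\log d})$-analytic. Here $\eps=\frac12$ suffices, and the hard guides satisfy $\sup_{\R^d}\|\nabla^jf\|\to0$ as $d\to\infty$ for every fixed $j\ge2$.
\end{enumerate}
\end{theorem}

Part (a) restates a theorem of Galanis, Kalavasis and Kandiros \cite{gkk}. Part (b) is new. At constant accuracy, Theorems~\ref{thm:alg} and~\ref{thm:hard} place the boundary of tractability at curvature $1/T$ and at width $\Theta(\sqrt{T\log d})$.

\paragraph{Comparison with tilted transport.} The closest earlier work is \cite{bruna}. For quadratic guides it introduced the two-stage scheme that we use: sample a log-concave tilt of $q_T$, then denoise. Theorem~\ref{thm:alg} extends this to analytic guides with no loss in the threshold. Indeed, a term $\frac\nu2\|x\|^2$ with $\nu\ge0$ can be moved from the guide into the data, whose denoiser becomes $D_{\tau/(1+\nu\tau)}(y/(1+\nu\tau))$. Suppose that a quadratic guide has spectrum in $[\nu-\beta,\nu+\beta]$. At the endpoint $T=1/\beta$, the condition $L(1+\beta T)<1$ then asks that the posterior covariance at precision $\nu+\beta$ be smaller than $1/(2\beta)$. This is the condition of \cite{bruna}.

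\section*{Conclusion and Discussion}
For analytic guides, one data-independent schedule makes the residual of VA-SALD negligible, and imaginary noise computes it. When the denoiser contracts at some noise level, this gives polynomial-time guided generation up to the NP-hardness thresholds for both the curvature and the width of the guide.

The results have limitations. We assume exact scores, and guidance may query them where the pretrained marginals have little mass. Our Hessian and Lipschitz bounds are global, and we do not claim that they hold for current image models and rewards. The required width grows like $\sqrt{\log(1/\eps)}$, and the exponents in Theorem~\ref{thm:alg} are not optimized. We have not tested the method numerically.

\clearpage
\appendix
{\centering\Large\bfseries Appendix\par}

\section{Other Related Work}
\paragraph{Annealed Langevin and guidance.} The action analysis of annealing is due to \cite{guo}, and its dependence on the accuracy was improved in \cite{nagler}. Paths that change the weights of separated modes are long in Wasserstein space \cite{chenliu}, and Example~\ref{ex:two} is an instance of this. For linear measurements, \cite{xun} treats priors that are globally or locally log-concave. Particle methods handle general rewards when an accurate approximation of Doob's $h$-function is supplied \cite{golowich}. We need no such approximation.

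\paragraph{Spin systems.} Writing a quadratic tilt as a log-concave mixture of linear tilts is the method of \cite{bb}, and the same spectral threshold governs Glauber dynamics \cite{ekz}. When the base measure is uniform on the cube, non-quadratic Hamiltonians with a sufficiently small real Hessian can be sampled \cite{ajkpv}. By Theorem~\ref{thm:hard}(b), this does not extend to all data with a contractive denoiser. Our reduction follows the pattern of \cite{sly,gkk}, in which two-phase gadgets are joined by many weak edges. In our case the phases are hidden in the data.

\paragraph{Imaginary noise.} Complex Langevin dynamics was proposed by Parisi \cite{parisi} and by Klauder. It can converge to a wrong limit, and criteria for correctness are discussed in \cite{mandl}. Removing measurement error by extrapolation to negative variance, or by imaginary noise, is the SIMEX method of statistics \cite{simex}. Equation~\eqref{eq:wetterich} below is a form of Wetterich's equation \cite{wetterich}, and our use of extrapolation of logarithmic degree is in the spirit of \cite{barvinok}. What we add is a proof that these devices are correct in high dimension under an operator-norm condition.

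\section{Auxiliary Lemmas}
In all proofs we rescale $x\mapsto x/\sqrt T$, so that $T=1$ and $\beta\le1-\theta$. Constants $C,c>0$ depend only on $\theta$ and may change from line to line. We write $\|X\|_p$ for the $L^p$ norm of $\|X\|$.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\tau_j=\theta j/(8n)$ for $0\le j\le n$, with Lagrange basis polynomials $\ell_j$. Let $\phi$ be holomorphic on $\{|\tau|<1+\theta\}$, with values in a finite-dimensional normed space and $\|\phi-\phi(0)\|\le M$. If $\|v_j-\phi(\tau_j)\|\le\delta$ for all $j$, then $Q=\sum_j\ell_jv_j$ satisfies
\[
\|Q(\tau)-\phi(\tau)\|+\|Q'(\tau)-\phi'(\tau)\|\le C\big(Me^{-cn}+e^{Cn}\delta\big)\qquad(\tau\in\bC,\ |\tau|\le1).
\]
\end{lemma}
\begin{proof}
Interpolation reproduces constants, so we may assume $\phi(0)=0$. Let $|\tau|\le1+\theta/4$. Hermite's formula states that
\[
\phi(\tau)-\sum_j\ell_j(\tau)\phi(\tau_j)=\frac1{2\pi\ii}\oint_{|\zeta|=1+3\theta/4}\frac{\phi(\zeta)}{\zeta-\tau}\prod_j\frac{\tau-\tau_j}{\zeta-\tau_j}\,\dd\zeta .
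\]
Each factor of the product has modulus at most $(1+3\theta/8)/(1+5\theta/8)$, so the right side has norm at most $CMe^{-cn}$. Also,
\[
\sum_j|\ell_j(\tau)|\le\sum_j\frac{(16n/\theta)^n}{j!\,(n-j)!}\le(32e/\theta)^n .
\]
This bounds $Q-\phi$ on $\{|\tau|\le1+\theta/4\}$. Cauchy's estimate gives the bound on the derivative.
\end{proof}

The next lemma is a standard coupling estimate; see \cite{dk} for gradient drifts.

\begin{lemma}[Inexact Euler scheme]\label{lem:euler}
Let $b$ be an $M$-Lipschitz field on a Euclidean space with $\langle b(x)-b(x'),x-x'\rangle\le-\mu\|x-x'\|^2$, where $M,\mu^{-1}\le C$. Let $X$ be a stationary square-integrable solution of $\dd X_s=b(X_s)\dd s+\Sigma\,\dd B_s$ with $\operatorname{tr}\Sigma\Sigma^\top=2d$. Let
\[
\hat X_{j+1}=\hat X_j+\eta\hat b_j+\Sigma(B_{(j+1)\eta}-B_{j\eta}),
\]
where $\hat b_j$ is computed from $\hat X_j$ and fresh randomness, and estimates $b(\hat X_j)$ with conditional bias at most $\delta$ and conditional variance at most $Cd$. If $\eta\le\min\{1,\mu/M^2\}$, then
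\[
\|\hat X_j-X_{j\eta}\|_2\le e^{-c\eta j}\|\hat X_0-X_0\|_2+C\big(\delta+\sqrt{\eta d}\big).
\]
Moreover, $\|X_0-x\|_2\le C(\sqrt d+\|b(x)\|)$ for every point $x$.
\end{lemma}
\begin{proof}
Let $x_*$ be the zero of $b$. It\^o's formula and stationarity give $\mu\|X_0-x_*\|_2^2\le d$. Since $\|x-x_*\|\le\|b(x)\|/\mu$, the last claim follows. We also get $\|b(X_s)\|_2\le C\sqrt d$, and hence $\|X_s-X_{j\eta}\|_2\le C\sqrt{\eta d}$ for $s\in[j\eta,(j+1)\eta]$.

The map $x\mapsto x+\eta b(x)$ is $\sqrt{1-\mu\eta}$-Lipschitz. The fluctuation of $\hat b_j$ is centered given $X_0$, the path $B$ and the earlier randomness. So $e_j=\|\hat X_j-X_{j\eta}\|_2$ satisfies
\[
e_{j+1}^2\le\big(\sqrt{1-\mu\eta}\,e_j+\eta\delta+C\eta\sqrt{\eta d}\big)^2+C\eta^2d\le(1-\mu\eta/2)e_j^2+C\eta(\delta^2+\eta d).
\]
Iterating this inequality proves the lemma.
\end{proof}

We also use two published facts. Call a function $X$ of a Brownian path \emph{$\ell$-Lipschitz} if, for each square-integrable $k$, adding $\int k$ to the path changes $X$ by at most $\ell\|k\|_{L^2}$ almost surely.

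\begin{lemma}[\cite{bogachev}, Section 4.5, and \cite{vershynin}, Corollary 8.6.3]\label{lem:gauss}
(i) A real $\ell$-Lipschitz $X$ satisfies $\Pr(X-\E X\ge x)\le e^{-x^2/(2\ell^2)}$ for $x\ge0$. (ii) Let $V\in\R^d$ be centered, with $\Pr(\langle u,V\rangle\ge x)\le e^{-x^2/(2\ell^2)}$ for all unit vectors $u$ and all $x\ge0$. Then $\E\|V\|_*\le C\ell\,\E\|\xi\|_*$ for every seminorm, with a universal constant $C$.
\end{lemma}

Part (ii) is Talagrand's comparison inequality, applied to the dual unit ball of the seminorm.

\section{Analysis of the Guide Schedule}\label{app:schedule}
Set $\kappa=1-\theta^2$ and $\bD=\{\lambda\in\bC:|\lambda|^2\le1+\theta\}$, so that $|\lambda|^2\beta\le\kappa$ on $\bD$. We may assume $2\le a<\infty$. Let $g=\nabla f\circ\Pi$ and $A=\nabla^2f\circ\Pi$. Then $g$ is $\beta$-Lipschitz, $g(\bar z)=\overline{g(z)}$, and $\|A\|\le\beta$. The open ball of radius $a/2$ around $\Pi z$ lies in the tube, so $A$ is $1$-Lipschitz by Cauchy's estimate. Both maps are holomorphic on $\{\|\im z\|_*<a/2\}$.

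\subsection{Langevin Dynamics with Complex Noise and Prescribed Mean}
Let $B$ be a two-sided Brownian motion in $\R^d$, and let $\vartheta_s$ shift its increments by time $s$. We realize $\xi$ as $\sqrt2\int_{-\infty}^0e^s\,\dd B_s$. For a function $X$ of the path, define
\[
\cS X=\int_0^\infty e^{-s}X\circ\vartheta_{-s}\,\dd s,\qquad \cS_0X=\cS X-\E X .
\]
The operator $\cS$ is positive, preserves means, and has norm one on every $L^p$. Thus $\cS_0X$ is centered and $\|\cS_0X\|_2\le\|X-\E X\|_2$. By iteration, for $X\in L^2$, a random variable $\zeta\ge0$ and $p\in[2,\infty]$,
\begin{equation}\label{eq:iterate}
\|X\|\le\zeta+\kappa\,\cS\|X\|\ \text{ a.s.}\quad\Longrightarrow\quad\|X\|_p\le\|\zeta\|_p/(1-\kappa).
\end{equation}
For $\lambda\in\bD$, $m\in\R^d$ and $u\in\bC^d$, consider the equations
\begin{equation}\label{eq:fixed}
Z=m+\lambda\xi-\lambda^2\cS_0\,g(Z),\qquad J=A(Z)\big(u-\lambda^2\cS_0J\big).
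\end{equation}
Each right side is a $\kappa$-contraction of $L^2$, so there are unique solutions, and they depend only on the increments of $B$ before time zero. Note that $\E Z=m$ for every complex $\lambda$. Define a vector $G$ and a matrix $H$ by
\[
G(\lambda,m)=\E\, g(Z),\qquad H(\lambda,m)u=\E J .
\]
With $y=m+\lambda^2G(\lambda,m)$ we have $Z=y+\lambda\xi-\lambda^2\cS g(Z)$. This is the variation-of-constants formula which says that $Z_s=Z\circ\vartheta_s$ is a stationary solution of
\begin{equation}\label{eq:sde}
\dd Z_s=\big(y-Z_s-\lambda^2g(Z_s)\big)\dd s+\sqrt2\,\lambda\,\dd B_s .
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold uniformly in $\lambda\in\bD$ and $m\in\R^d$.
\begin{enumerate}[label=(\alph*),itemsep=0mm,topsep=0mm]
\item $G(\lambda,\cdot)$ is $\beta$-Lipschitz and $\|H\|\le\beta$.
\item $\|Z-m\|_4\le C\sqrt d$, $\|G-g(m)\|\le C\sqrt d$ and $\|J\|_\infty\le C\|u\|$.
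\item $G$ and $H$ are even in $\lambda$, and $G(\ii,m)$ is real.
\item $\Pr(\|\im Z\|_*\ge a/2)\le e^{-ca^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $X=J$, or let $X=g(Z(\lambda,m+u))-g(Z(\lambda,m))$ with $u$ real. In both cases $\|X\|\le\beta\|u-\lambda^2\cS_0X\|$ almost surely. Since $\cS_0X$ is centered,
\[
\|\E X\|^2+\|X-\E X\|_2^2=\|X\|_2^2\le\beta^2\|u\|^2+\kappa^2\|X-\E X\|_2^2 .
\]
Hence $\|\E X\|\le\beta\|u\|$.

(b) The operator $\cS_0$ annihilates constants, so $\|Z-m\|_2\le|\lambda|\sqrt d+\kappa\|Z-m\|_2$. This gives the bound on $G-g(m)$. Now apply \eqref{eq:iterate} to
\[
Z-m=\lambda\xi+\lambda^2\big(G-g(m)\big)-\lambda^2\cS\big(g(Z)-g(m)\big),\qquad J=A(Z)\big(u+\lambda^2Hu-\lambda^2\cS J\big).
\]

(c) The map $B\mapsto-B$ preserves the law of the path, commutes with $\cS$, and sends $\xi$ to $-\xi$. This gives evenness. Conjugating \eqref{eq:fixed} gives $\overline{G(\ii,m)}=G(-\ii,m)=G(\ii,m)$.

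(d) As a function of the path, $\xi$ is $1$-Lipschitz, and $\cS_0$ does not increase Lipschitz constants. The Picard iterates for $Z$ started from $m$, and hence $Z$ itself, are therefore $|\lambda|/(1-\kappa)$-Lipschitz. The vector $\im Z$ is centered because $m$ is real. Both parts of Lemma~\ref{lem:gauss} give $\E\|\im Z\|_*\le Cw$, which is at most $a/4$ by Assumption~\ref{ass:guide}. Apply Lemma~\ref{lem:gauss}(i) to $\|\im Z\|_*$.
\end{proof}

\begin{lemma}[Almost holomorphic dependence]\label{lem:holo}
Let $\delta_0=C\sqrt d\,e^{-ca^2}$. For each $m\in\R^d$ there are holomorphic functions $\tilde G,\tilde H$ on $\{|\tau|<1+\theta\}$ such that
\[
\|G(\lambda,m)-\tilde G(\lambda^2)\|\le\delta_0,\qquad\|H(\lambda,m)-\tilde H(\lambda^2)\|\le\delta_0\qquad(|\lambda|^2<1+\theta).
\]
\end{lemma}
\begin{proof}
Fix $m$ and a unit vector $u$. Primes denote values at a second point $\lambda'\in\bD$. From \eqref{eq:fixed},
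\begin{align*}
Z-Z'&=(\lambda-\lambda')\xi-(\lambda^2-\lambda'^2)\cS_0g(Z')-\lambda^2\cS_0\big(g(Z)-g(Z')\big),\\
J-J'&=\big(A(Z)-A(Z')\big)(u-\lambda'^2\cS_0J')-(\lambda^2-\lambda'^2)A(Z)\cS_0J'-\lambda^2A(Z)\cS_0(J-J').
\end{align*}
By Lemma~\ref{lem:basic}(b), the first two terms of the first line have $L^4$ norm at most $C\sqrt d|\lambda-\lambda'|$. Contraction in $L^2$ bounds $\|Z-Z'\|_2$, and hence $\|G-G'\|$, by $C\sqrt d|\lambda-\lambda'|$. Then \eqref{eq:iterate} gives the same bound for $\|Z-Z'\|_4$, and the second line gives it for $\|J-J'\|_2$. So $Z$, $g(Z)$ and $A(Z)$ are $C\sqrt d$-Lipschitz maps from $\bD$ to $L^4$, and $J$ is such a map to $L^2$. These spaces are reflexive, so all four maps have partial derivatives at almost every $\lambda$.

Fix such a point, and write $\db=\frac12(\partial_{\re\lambda}+\ii\partial_{\im\lambda})$. Since $\db\lambda=0$,
\[
\db Z=-\lambda^2\cS_0\,\db[g(Z)],\qquad
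\db J=\db[A(Z)]\,(u-\lambda^2\cS_0J)-\lambda^2A(Z)\cS_0\,\db J .
\]
Let $E=\{\|\im Z\|_*<a/2\}$. Along a subsequence, all difference quotients converge almost surely. On $E$ the chain rule for holomorphic maps therefore applies, and
\[
\|\db[g(Z)]\|\le\beta\|\db Z\|,\qquad\|\db[A(Z)]\|\le\|\db Z\|\qquad\text{on }E.
\]
Off $E$, both derivatives have $L^2$ norm at most $C\sqrt d\,\Pr(E^c)^{1/4}\le C\sqrt d\,e^{-ca^2}$, by H\"older's inequality and Lemma~\ref{lem:basic}(d). Hence
\[
\|\db Z\|_2\le\kappa\|\db Z\|_2+C\sqrt d\,e^{-ca^2}.
\]
It follows in turn that $\db Z$, $\db[g(Z)]$, $\db[A(Z)]$ and $\db J$ have $L^2$ norm at most $C\sqrt d\,e^{-ca^2}$. The last step uses $\|J\|_\infty\le C$. Take expectations, and let $u$ range over a countable dense subset of the unit sphere. We find that $\phi=G(\cdot,m)$ and $\phi=H(\cdot,m)$ are Lipschitz on $\bD$, with $\|\db\phi\|\le C\sqrt d\,e^{-ca^2}$ almost everywhere.

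The Cauchy--Pompeiu formula reads
\[
\phi(\lambda)=\frac1{2\pi\ii}\oint_{\partial\bD}\frac{\phi(\zeta)}{\zeta-\lambda}\,\dd\zeta-\frac1\pi\int_{\bD}\frac{\db\phi(\zeta)}{\zeta-\lambda}\,\dd^2\zeta .
\]
The second term has norm at most $\delta_0$. The first is holomorphic in $\lambda$, and it is even by Lemma~\ref{lem:basic}(c). So it is a holomorphic function of $\lambda^2$.
\end{proof}

\subsection{The Equation at Positive Variance}
For a scalar $\tau$ and a matrix $H$, define $\Psi(\tau,H)=\frac12\operatorname{tr}\big[H(I+\tau H)^{-1}\big]$.

\begin{lemma}\label{lem:real}
For $\tau\in[0,1]$ there are smooth functions $U_\tau:\R^d\to\R$ with $\nabla U_\tau=G(\sqrt\tau,\cdot)$, $\nabla^2U_\tau=H(\sqrt\tau,\cdot)$ and
\begin{equation}\label{eq:wetterich}
U_\tau(m)=f(m)+\int_0^\tau\Psi\big(\tau',\nabla^2U_{\tau'}(m)\big)\dd\tau' .
\end{equation}
\end{lemma}
\begin{proof}
Take $U_0=f$. Let $\lambda=\sqrt\tau>0$, so that $Z$ is real.

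We first check that $H$ is the Jacobian of $G$. Let $Z'$ correspond to $m+hu$, for a real unit vector $u$. The point $y$ changes by at most $2|h|$, so \eqref{eq:iterate} gives $\|Z'-Z\|_\infty\le C|h|$. Thus $g(Z')-g(Z)=A(Z)(Z'-Z)+O(h^2)$, and $(g(Z')-g(Z))/h$ solves the equation for $J$ up to an error $O(h)$. By contraction, it converges to $J$ in $L^2$.

Now let $\Phi_\tau=-\log(e^{-f}*\gamma_\tau)$. It is smooth for $0<\tau<1/\beta$ and satisfies $\partial_\tau\Phi=\frac12\Delta\Phi-\frac12\|\nabla\Phi\|^2$. Equation \eqref{eq:sde} is a Langevin diffusion whose unique stationary law is the strongly log-concave density proportional to $e^{-f(z)}\gamma_\tau(z-y)$. The mean of this law is $y-\tau\nabla\Phi_\tau(y)$. As a function of $y$, the mean has a positive definite Jacobian, namely the covariance divided by $\tau$, so it is injective. Since $\E Z=m$, its inverse is $y=m+\tau G(\sqrt\tau,m)$. Hence $y$ is smooth in $(\tau,m)$, and
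\[
\nabla\Phi_\tau(y)=\frac{y-m}\tau=G,\qquad\nabla^2\Phi_\tau(y)=H(I+\tau H)^{-1}.
\]
Define $U_\tau(m)=\Phi_\tau(y)-\|y-m\|^2/(2\tau)$. This expression is stationary in $y$, so
\[
\nabla U_\tau=\frac{y-m}\tau=G,\qquad\partial_\tau U_\tau=\partial_\tau\Phi_\tau(y)+\tfrac12\|\nabla\Phi_\tau(y)\|^2=\tfrac12\Delta\Phi_\tau(y)=\Psi(\tau,H).
\]
As $\tau\to0$, we have $y\to m$ and $\Phi_\tau\to f$ locally uniformly. Thus $U_\tau(m)\to f(m)$, which gives \eqref{eq:wetterich}.
\end{proof}

\subsection{Continuation to Negative Variance}
Let $\delta=c_0\eps$, where $c_0\le\theta^2/4$ depends only on $\theta$ and is fixed in the proof of Theorem~\ref{thm:alg}. The constant $C_\theta$ is chosen after $c_0$. The other constants do not depend on $c_0$.

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
We prove the stronger statement with $\delta$ in place of $\eps$ and with $\beta'=\beta+\delta$.

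\emph{Step 1: extrapolating $U$.} With the nodes of Lemma~\ref{lem:extra}, define
\[
P_\tau(m)=\sum_{j=0}^n\ell_j(\tau)\,U_{\tau_j}(m),\qquad\tau\in[-1,1].
\]
This function is real and smooth, and $P_0=f$. We write $\dot P$ for its derivative in $\tau$.

Suppose that $\delta_0\le\theta^2/4$. If $|\tau|\le1+\theta$ and $\|H\|\le\beta+\theta^2/4$, then $\|\tau H\|\le1-\theta^2/2$. On this set $\Psi$ is holomorphic, bounded by $Cd$, and $Cd$-Lipschitz in $H$. Fix $m$, and put $\tilde U(\tau)=f(m)+\int_0^\tau\Psi(\tau',\tilde H(\tau'))\dd\tau'$. The functions $\tilde U,\tilde G,\tilde H$ are holomorphic on $\{|\tau|<1+\theta\}$, and by Lemma~\ref{lem:basic} they stay within $Cd$ of their values at zero. By Lemmas~\ref{lem:holo} and~\ref{lem:real}, their values at $\tau_j$ are within $Cd\delta_0$ of $U_{\tau_j}(m)$, $\nabla U_{\tau_j}(m)$ and $\nabla^2U_{\tau_j}(m)$. Three applications of Lemma~\ref{lem:extra} give, for $\tau\in[-1,1]$,
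\[
|\dot P_\tau(m)-\Psi(\tau,\tilde H(\tau))|+\|\nabla P_\tau(m)-\tilde G(\tau)\|+\|\nabla^2P_\tau(m)-\tilde H(\tau)\|\le\delta_1:=Cd\big(e^{-cn}+e^{Cn}\delta_0\big).
\]
The bound does not depend on $m$. First choose $n=\lceil C\log(d/\delta)\rceil$, so that $e^{Cn}$ is a fixed power of $d/\delta$. Then choose $C_\theta$ so large that $Cd(\delta_0+\delta_1)\le\delta$. This is possible because $\delta_0=C\sqrt d\,e^{-ca^2}$ and $a^2\ge C_\theta^2\log(d/\eps)$. Using the Lipschitz bound on $\Psi$, Lemma~\ref{lem:basic}(a) and Lemma~\ref{lem:holo}, we obtain on all of $\R^d$, for $\tau\in[0,1]$,
\begin{equation}\label{eq:P}
\big|\dot P_{-\tau}-\Psi(-\tau,\nabla^2P_{-\tau})\big|\le\delta,\qquad\|\nabla^2P_{-\tau}\|\le\beta',\qquad\|\nabla P_{-1}-G(\ii,\cdot)\|\le\delta .
\end{equation}

\emph{Step 2: undoing the change of variables.} Since $\beta'<1$, for $\tau\in[0,1]$ and $y\in\R^d$ the equation
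\begin{equation}\label{eq:m}
m=y+\tau\nabla P_{-\tau}(m)
\end{equation}
has a unique solution, which is smooth in $(\tau,y)$. Define $F_\tau(y)=P_{-\tau}(m)-\frac\tau2\|\nabla P_{-\tau}(m)\|^2$. Then $F$ is smooth and $F_0=f$. For $\tau>0$ we have $F_\tau(y)=P_{-\tau}(m)-\|m-y\|^2/(2\tau)$, and this expression is stationary in $m$. With $K=\nabla^2P_{-\tau}(m)$, it follows that
\[
\nabla F_\tau(y)=\nabla P_{-\tau}(m),\qquad\nabla^2F_\tau(y)=K(I-\tau K)^{-1},\qquad\partial_\tau F_\tau(y)=-\dot P_{-\tau}(m)+\tfrac12\|\nabla F_\tau(y)\|^2 .
\]
The matrix $K$ is real and symmetric with $\|K\|\le\beta'$, which gives \eqref{eq:F2}. Moreover,
\[
R_\tau:=\partial_\tau F_\tau+\tfrac12\Delta F_\tau-\tfrac12\|\nabla F_\tau\|^2=\Psi(-\tau,K)-\dot P_{-\tau}(m).
\]
So $|R_\tau|\le\delta$ by \eqref{eq:P}, which is \eqref{eq:F1}.

\emph{Step 3: integrating the equation.} Fix $x$ and let $\psi(\tau)=\int e^{-F_\tau(y)}\gamma_\tau(x-y)\dd y$. By \eqref{eq:F2}, the integrand is $\frac1{2\tau}$-strongly log-concave in $y$. By \eqref{eq:F1} and \eqref{eq:F2}, $\nabla F_\tau$ grows at most linearly and $\partial_\tau F_\tau$ at most quadratically. We may therefore differentiate under the integral and integrate by parts:
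\[
\psi'(\tau)=\int\big[(\partial_\tau+\tfrac12\Delta)e^{-F_\tau}\big](y)\,\gamma_\tau(x-y)\dd y=-\int R_\tau(y)e^{-F_\tau(y)}\gamma_\tau(x-y)\dd y .
\]
Thus $|\psi'|\le\delta\psi$. Finally, $\psi(\tau)=\E[e^{-F_\tau(x+\sqrt\tau\xi)}]\to e^{-f(x)}$ as $\tau\to0$, by dominated convergence. This proves \eqref{eq:F3}.
\end{proof}

\begin{proposition}[Imaginary noise computes the schedule]\label{prop:imag}
For every $y\in\R^d$, the equation
\[
\dd Z_s=\big(y-Z_s+g(Z_s)\big)\dd s+\ii\sqrt2\,\dd B_s
\]
has a stationary solution with $\|\E Z-y-\nabla F_1(y)\|\le\delta/\theta$ and $\|Z-\E Z\|_2\le C\sqrt d$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:basic}(a) and (c), the map $m\mapsto y+G(\ii,m)$ is a $\beta$-contraction of $\R^d$. Let $m_*$ be its fixed point. By \eqref{eq:sde}, $Z(\ii,m_*)$ gives a stationary solution. Its mean is $m_*$, and Lemma~\ref{lem:basic}(b) bounds its variance. The solution of \eqref{eq:m} at $\tau=1$ is $m=y+\nabla F_1(y)$, and \eqref{eq:P} gives $\|m-m_*\|\le\delta+\beta\|m-m_*\|$.
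\end{proof}

\section{Analysis of the Samplers}
\subsection{Analysis of Continuous-Time Velocity-Aware SALD}
\begin{proof}[Proof of Theorem~\ref{thm:vasald}]
The data has bounded support, so $\nabla^2\log p_t$ is bounded on compact subintervals of $[0,T)$. By \eqref{eq:F2}, on such intervals the drift is smooth and globally Lipschitz, and $\pi_t$ has Gaussian tails. The usual entropy dissipation computation therefore applies. Write $\rho=\rho_{rt}$. Its Fokker--Planck equation is
\[
\partial_t\rho=-\nabla\cdot(\rho c_t)+\frac r2\nabla\cdot\Big(\rho\nabla\log\frac\rho{\pi_t}\Big).
\]
Insert this and \eqref{eq:residual} into $\frac{\dd}{\dd t}\KL(\rho\|\pi_t)=\int\partial_t\rho\,\log\frac\rho{\pi_t}-\int\frac\rho{\pi_t}\partial_t\pi_t$. The two terms with $c_t$ equal $\pm\int\rho\,\langle c_t,\nabla\log\frac\rho{\pi_t}\rangle$ and cancel. What remains is
\[
\frac{\dd}{\dd t}\KL(\rho\|\pi_t)=-\frac r2\FI(\rho\|\pi_t)+\E_\rho[\cR_t]-\E_{\pi_t}[\cR_t]\le-rC_t^{\rm LSI}\KL(\rho\|\pi_t)+2\eps .
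\]
Gr\"onwall's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vasald}]
If $D_\tau$ is $L$-Lipschitz and $\tau\le1$, then \eqref{eq:F2} gives
\begin{equation}\label{eq:convex}
\nabla^2(F_\tau-\log q_\tau)\succeq\Big(\frac{1-L}\tau-\frac{\beta'}{1+\beta'\tau}\Big)I=\frac{1-L(1+\beta'\tau)}{\tau(1+\beta'\tau)}\,I\succeq\frac\theta4I .
\end{equation}
By the Bakry--\'Emery criterion, we can take $C_t^{\rm LSI}=\theta/4$ for $t\le\theta$.
\end{proof}

\subsection{Analysis of Discrete-Time Imaginary-Noise Guidance}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Set $\eta=\delta^2/d$ and
\[
N_k=\Big\lceil\frac C\eta\log\frac{d+\|\nabla f(Y_k)\|}\delta\Big\rceil,\qquad
N=\Big\lceil\frac C\eta\log\frac{b_0}\delta\Big\rceil,\qquad b_0=d+\|\nabla f(0)\|+\|D_1(0)\| .
\]

\emph{Step 1: real queries.} Write $\Pi z=x+\ii v$. The function $\zeta\mapsto\nabla f(x+\zeta v)$ is holomorphic for $|\zeta|<2$, and it stays within $2\|v\|$ of its value at zero. By Lemma~\ref{lem:extra}, the sum $\sum_j\ell_j(\ii)\nabla f(x+\tau_jv)$ is within $\delta$ of $g(z)$ when $n=\lceil C\log(2+\|v\|/\delta)\rceil$. We use it in place of $g(z)$. Note that $\|v\|\le\|\im z\|$.

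\emph{Step 2: the inner loop.} Condition on $Y_k=y$. The drift $y-z+g(z)$ on $\bC^d\cong\R^{2d}$ satisfies Lemma~\ref{lem:euler} with $M=2$ and $\mu=\theta$, and its value at $z=y$ is $\nabla f(y)$. So the output of the inner loop is within $C\delta$ in $L^2$ of the stationary solution of Proposition~\ref{prop:imag}. Hence $\re Z$ estimates $y+\nabla F_1(y)$ with bias at most $C\delta$ and variance at most $Cd$. The lemma also shows that every inner iterate is within $C(\sqrt d+\|\nabla f(y)\|)$ of $y$ in $L^2$. In particular, $\|\nabla F_1(0)\|\le Cb_0$. By Jensen's inequality, the expected number of real queries in the loop is at most $C\eta^{-1}\log^2((d+\|\nabla f(y)\|)/\delta)$.

\emph{Step 3: the outer loop.} By \eqref{eq:convex} at $\tau=1$ and \eqref{eq:F2}, the potential of $\pi_0\propto q_1e^{-F_1}$ has Hessian between $\frac\theta4I$ and $\frac2\theta I$. Its Langevin drift is $D_1(y)-y-\nabla F_1(y)$, which has norm at most $Cb_0$ at the origin. By Step 2, \eqref{eq:outer} is an inexact Euler scheme for this drift. For small $c_0$, Lemma~\ref{lem:euler} gives a coupling with $Y\sim\pi_0$ such that
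\[
\|Y_N-Y\|_2\le C\delta .
\]
It also gives $\|Y_k\|_2\le Cb_0$, and so $\E\|\nabla f(Y_k)\|\le Cb_0$, for all $k$. The function $\log^2$ is concave on $[e,\infty)$. The expected total number of guide queries is therefore at most $CN\eta^{-1}\log^2(b_0/\delta)=\tilde O(d^2/\eps^4)$. The number of score queries is $N=\tilde O(d/\eps^2)$.

\emph{Step 4: denoising.} The reverse diffusion started from $y$ ends at the posterior $\nu_y(\dd x)=\pd(\dd x)\gamma_1(y-x)/q_1(y)$. By Fubini's theorem,
\[
\int\nu_y(\dd x)\,q_1(y)e^{-F_1(y)}\dd y=(e^{-F_1}*\gamma_1)(x)\,\pd(\dd x).
\]
The left side has finite mass by Step 3. By \eqref{eq:F3}, $\pd e^{-f}$ is finite, and the density of $\E[\nu_Y]$ with respect to $\pi_T$ lies in $[e^{-2\delta},e^{2\delta}]$. The laws $\nu_y$ form an exponential family whose log-partition function has Hessian $\nabla D_1\preceq I$. Hence $\KL(\nu_y\|\nu_{y'})\le\|y-y'\|^2/2$. By Pinsker's inequality and Step 3, $\E[\nu_{Y_N}]$ is within total variation distance $C\delta$ of $\pi_T$. We fix $c_0$ so that $C\delta\le\eps/2$.

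\emph{Step 5: discretizing the last stage.} We follow the stochastic localization argument of \cite{benton}. Fix $y$, let $X\sim\nu_y$, and put $\Xi_s=sX+B_s$ with an independent Brownian motion $B$. In its own filtration, $\Xi$ solves $\dd\Xi_s=M_s\dd s+\dd B'_s$ for a Brownian motion $B'$, where
\[
M_s=\E[X\mid\Xi_s]=D_{1/(1+s)}\Big(\frac{y+\Xi_s}{1+s}\Big).
\]
The error $e(s)=\|X-M_s\|_2^2$ is at most $\min\{d,d/s\}\le2d/(1+s)$. Since $M$ is a martingale, $\|M_s-M_{s'}\|_2^2=e(s')-e(s)$ for $s'\le s$. Run the Euler scheme on the grid $1+s_k=(1+h)^k$, with $h$ chosen so that $s_{N'}=1/\tau_{\min}$. By Girsanov's theorem and summation by parts, the KL divergence of the law of $\Xi$ from that of the scheme is at most
\[
\frac h2\sum_{k<N'}(1+s_k)\big(e(s_k)-e(s_{k+1})\big)\le\frac h2\,(d+2dhN').
\]
For $N'=\lceil Cd\eps^{-2}\log^2(2+1/\tau_{\min})\rceil$ we have $hN'\le2\log(2+1/\tau_{\min})$, and the bound is at most $\eps^2/2$. Finally, $\tau_{\min}\Xi_{s_{N'}}$ has law $\nu_y*\gamma_{\tau_{\min}}$. Pinsker's inequality and Step 4 complete the proof.
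\end{proof}

\section{Proof of the Hardness Results}
\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Theorem 1.1 and Corollary 1.2 of \cite{gkk} give the following for each fixed $\beta>1$. Consider the Ising laws proportional to $e^{\sigma^\top Q\sigma/2}$ on $\{\pm1\}^d$ with $\lambda_{\max}(Q)-\lambda_{\min}(Q)<\beta$. If they can be sampled to any inverse-polynomial accuracy in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.

Adding a multiple of the identity to $Q$ does not change the law, so we may assume $\|Q\|\le\beta/2$. Let $\pd$ be uniform on $\{\pm2^{-1/2}\}^d$, so that $\nabla D_1\preceq\frac12I$, and let $f(x)=-x^\top Qx$. This guide is $(\beta,\infty)$-analytic, and $\pi_T$ is the rescaled Ising law. For small $\tau_{\min}$, rounding removes the smoothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
We reduce from MAX-CUT on cubic graphs, which is NP-hard \cite{yannakakis}. Let the graph have $n$ vertices, with $n$ large, and set
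\[
k=n^4,\qquad d=3kn,\qquad\alpha=n^{-2},\qquad\omega=\lceil4\sqrt{\log k}\,\rceil .
\]
Each vertex $v$ receives a block of $3k$ coordinates $x_{v,e,j}$, indexed by the edges $e\ni v$ and by $j\le k$.

\emph{The data.} Let $\mu_\pm(z)=\gamma_{1/3}(z)(1\pm\frac12\sin\omega z)$ on $\R$. Draw independent uniform signs $\sigma_v$, and then draw the coordinates of block $v$ independently from $\mu_{\sigma_v}$. Let $\pd$ be the law of $x$. A Gaussian integration gives
\[
\mu_\pm*\gamma_\tau(y)=\gamma_{1/3+\tau}(y)\Big(1\pm\tfrac12\,e^{-\frac{\omega^2\tau}{2(1+3\tau)}}\sin\frac{\omega y}{1+3\tau}\Big),
\]
so all scores have closed forms. At $\tau=1$ the amplitude is $\varrho=\frac12e^{-\omega^2/8}\le k^{-2}$. Up to a constant, each block contributes $-\frac38\|y\|^2+\log(e^{h_+}+e^{h_-})$ to $\log q_1$, where $h_\pm=\sum_l\log(1\pm\varrho\sin(\omega y_l/4))$. For large $n$,
\[
\|\nabla^2\log(e^{h_+}+e^{h_-})\|\le\max_\pm\|\nabla^2h_\pm\|+\max_\pm\|\nabla h_\pm\|^2\le C\omega^2(\varrho+k\varrho^2)\le\tfrac14 .
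\]
Hence $0\preceq\nabla D_1=I+\nabla^2\log q_1\preceq\frac12I$.

\emph{The guide.} Let
\[
f(x)=\alpha\sum_{e=\{u,v\}}\ \sum_{j\le k}\sin(\omega x_{u,e,j})\sin(\omega x_{v,e,j}).
\]
Each coordinate occurs in exactly one term, so the Hessian is block diagonal with $2\times2$ blocks. Let $a=\frac1{50}\sqrt{\log d}$. For large $n$ we have $\omega\le5\sqrt{\log d}$, and so $e^{2\omega a}\le d^{1/5}$. Since $\alpha=(d/3)^{-2/5}$, on the tube we get
\[
\|\nabla^2f\|\le2\alpha\omega^2e^{2\omega a}\le Cd^{-1/5}\log d\le d^{-1/6}.
\]
On $\R^d$, the block structure gives $\|\nabla^jf\|\le\alpha(2\omega)^j\to0$ for each fixed $j\ge2$.

\emph{The tilted law.} Tilt the joint law of $(\sigma,x)$ by $e^{-f(x)}$. Its $x$-marginal is $\pi_T$. Let $S,S'$ be independent copies of $\sin\omega z$ with $z\sim\gamma_{1/3}$. They are symmetric, so for signs $s,s'$,
\[
\E\big[(1+\tfrac s2S)(1+\tfrac{s'}2S')e^{-\alpha SS'}\big]=I_0-ss'I_1,\qquad I_0=\E\cosh(\alpha SS'),\quad I_1=\tfrac14\E[SS'\sinh(\alpha SS')].
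\]
Here $I_0\le2$. Also $\E S^2=\frac12(1-e^{-2\omega^2/3})\ge\frac13$, so $I_1\ge\frac\alpha4(\E S^2)^2\ge\alpha/36$. The tilted law of $\sigma$ is thus proportional to
\[
\prod_{\{u,v\}}(I_0-\sigma_u\sigma_vI_1)^k\ \propto\ e^{\Gamma\,\mathrm{cut}(\sigma)},\qquad\Gamma=k\log\frac{I_0+I_1}{I_0-I_1}\ge\frac{2kI_1}{I_0}\ge\frac{n^2}{36}.
\]
So $\sigma$ is a maximum cut with probability at least $1-2^ne^{-\Gamma}=1-o(1)$.

\emph{Decoding.} The tilt does not change the conditional law of $\sigma$ given $x$. Under that law the signs are independent, with odds $\prod_{e,j}\mu_+(x_{v,e,j})/\mu_-(x_{v,e,j})$, so it can be sampled in polynomial time. Moreover, $|\partial_l\log\pi_T(x)|\le3|x_l|+2\omega$. Hence the total variation distance between $\pi_T$ and $\pi_T*\gamma_{\tau_{\min}}$ is at most $\sqrt{d\tau_{\min}}\,\E_{\pi_T}\|\nabla\log\pi_T\|\le Cd\omega\sqrt{\tau_{\min}}$, which is $o(1)$ for $\tau_{\min}=d^{-3}$. An efficient sampler with $\eps=\frac12$ therefore yields a maximum cut with probability at least $\frac12-o(1)$ in polynomial time. The size of a cut can be verified, so $\mathrm{NP}=\mathrm{RP}$.
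\end{proof}

\end{document}
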